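# File Updates Under Insertions and Deletions: A Nearly Exact Worst-Case Rate and the Next Term of the Random Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client edits a file over an alphabet of size $q\ge2$, inserting a fraction $\epsilon$ and deleting a fraction $\delta$ of its length. It must then update a data-centre that stores the old file. Wang, Cadambe, Jaggi, Schwartz and Médard bounded the optimal communication rate in an arbitrary model and in a random model. We sharpen both results. Let $p=\max(\epsilon,\delta)$.

For arbitrary files and edits, the earlier bounds differ at first order in $p$. We give an explicit upper bound on the optimal zero-error rate. It is accurate to within $25(750p)^{q-1/2}$ for $p\le1/12000$, and to within $O(e^{-q/20})$ for all $p\le1$. The exponent is exact: for fixed $q$ and comparable $\epsilon,\delta\to0$, the error is $\Theta(p^{q-1/2})$.

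For uniformly random files and random edits with small $p$, we identify the term hidden in the earlier $O(p^{2-\tau})$ error. This determines the rate up to $O(p^2)$, uniformly in $q$.

## I. Introduction

Backup and version-control services repeatedly receive files that differ little from copies they already hold. The client knows both versions, so it need only describe the new one relative to the old. Listing the edits is wasteful, because many lists of insertions and deletions (InDels) produce the same file. The optimal rate depends on how much this ambiguity saves.

Wang et al. [1] studied the question for a random file under left-to-right random edits (the RPES-LtRRID process), and for an arbitrary file under arbitrary edits (the APES-AID process). Write $\bar R^*$ and $R^*$ for the two optimal rates, in nats. For fixed $q$ and $\tau>0$ and small $p$, their Theorem 8 gives
$$\bar R^*\ge H(\delta)+H(\epsilon)+\epsilon\ln q-(\epsilon+\delta)C_q-O(p^{2-\tau}),\qquad C_q=\sum_{l\ge1}\Big(1-\frac1q\Big)^2q^{1-l}\,l\ln l .$$
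For $q\ge3$, the proofs of their Theorems 9 and 11 give
$$\epsilon\ln(q-2)-O(p^2)\le R^*-H(\delta)-H(\epsilon)\le\epsilon\ln q+O(p^2).$$

### A. Our work/contributions

Define
$$\lambda(u,v)=\frac{1+u-(q+1)uv}{1-(q-1)v-uv^2},\qquad F=\inf_{\substack{0<u\le1\\0<v<1/q}}\big[\ln\lambda(u,v)-\delta\ln u-\epsilon\ln v\big].\tag{1}$$

For the arbitrary model, with $q\ge2$ and $0<\epsilon,\delta\le1$, we prove the following.

- $R^*\le F$ (Theorem 9).
- $R^*\ge F-25(750p)^{q-1/2}$ if $p\le1/12000$, and $R^*\ge F-O(e^{-q/20})$ throughout the range (Theorem 8).
- For fixed $q$, small $p$, and $\epsilon/\delta$ bounded above and below, $R^*\le F-cp^{q-1/2}$ with $c>0$ (Theorem 13).

Thus $F$ captures every order up to $q-1$, and for comparable $\epsilon,\delta$ the first correction has a fractional exponent. For small $p$, Appendix B shows that
$$F=H(\delta)+H(\epsilon)+\epsilon\ln(q-1)+\epsilon^2-\frac{q+1}{q-1}\epsilon\delta+O(p^3).\tag{2}$$
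For binary files, which the lower bound of [1] excludes, we get $R^*=H(\delta)+H(\epsilon)-\Theta(p^{3/2})$ for comparable $\epsilon,\delta\to0$.

For the random model with small $p$, Theorem 4 gives a two-sided estimate with error $O(p^2)$ that includes every logarithmic term of second order.

Numerical constants are not optimized. We do not determine the coefficient of $p^{q-1/2}$ in $R^*$ or of $p^2$ in $\bar R^*$.

### B. Related work

Table 1 lists the closest results.

| Ref | Model | Alphabet | Edits | Accuracy |
|---|---|---|---|---|
| [1], [2] | random | any | small $p$ | first order |
| [1], [2] | arbitrary | $q\ge3$ | small $p$ | gap $O(\epsilon/q+p^2)$ |
| [5], [6] | arbitrary | any | one kind only | exact |
| [7], [8] | arbitrary | any | one of each kind | exact |
| This work | random | any | small $p$ | $O(p^2)$ |
| This work | arbitrary | any | small $p$ | $O_q(p^{q-1/2})$ |
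| This work | arbitrary | any | $p\le1$ | $O(e^{-q/20})$ |

*Table 1: Accuracy to which the optimal communication cost is known.*

One line of work concerns random edits. The analysis in [1] builds on the approach of Kanoria and Montanari [3] to the binary deletion channel, and on the synchronization problem of Ma, Ramchandran and Tse [4]. The journal version [2] matches the random-model bound to first order, but leaves a gap in the arbitrary model.

A second line counts the words in an InDel ball. The largest ball is known for insertions alone [5], for deletions alone [6], and for one edit of each kind [7], [8]. For linearly many mixed edits, the usual upper bound multiplies a deletion count by an insertion count; see [9], and the subexponential refinement in [10]. That bound has the first-order terms of (2), but its coefficient of $\epsilon\delta$ is $-1$.

We borrow several ideas. The random penalty in Lemmas 5 and 11 adapts the stationary boundaries of Hammersley's process [11], [12]. Using such boundaries for exponential moments goes back to Rains [13]; see also [14]. Bukh and Cox [15] studied common subsequences with periodic words through a related particle system. Our nearly periodic files were suggested by the extremal binary words of [8], which consist of long alternating segments.

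## II. Model

### A. Notational Convention

The alphabet $\mathcal A$ has size $q\ge2$, and $0<\epsilon,\delta\le1$. Logarithms are natural. $H(\cdot)$ applied to a number is binary entropy, and $H_3(\epsilon,\delta)$ is the entropy of $(\epsilon,\delta,1-\epsilon-\delta)$. From here on, constants in $O(\cdot)$ are absolute unless stated otherwise.

We write $x^i=x_1\cdots x_i$ and $x_i^j=x_i\cdots x_j$. Positions of the old file $x$ are *columns*, and positions of the new file $y$ are *rows*. A *matching* is a sequence of pairs $(i,j)$ with $x_i=y_j$, strictly increasing in both coordinates. The largest size of a matching is $L(x,y)$.

### B. Edit Process

*1) RPES-LtRRID process.* The old file $X$ is uniform on $\mathcal A^n$. Each step independently inserts a uniform letter with probability $\epsilon$, deletes the next letter with probability $\delta$, and otherwise keeps the next letter. The process stops when it tries to read past $X_n$. The edit pattern is $E$ and the new file is $Y$.

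*2) APES-AID process.* The old file is any $x\in\mathcal A^n$. The new file is any word obtained by at most $\delta n$ deletions and at most $\epsilon n$ insertions. These words form the set
$$\mathcal Y(x)=\{y:\ n-L(x,y)\le\delta n,\ \ |y|-L(x,y)\le\epsilon n\}.$$

### C. Communication Model

The encoder knows both files and sends one message. The decoder knows the old file. For the random model we use the characterization in [1, Lemmas 2–4 and Theorem 8]:
$$\bar R^*=\lim_n\frac{H(Y|X)}n=\frac{H_3(\epsilon,\delta)+\epsilon\ln q}{1-\epsilon}-\lim_n\frac{H(E|X,Y)}n.\tag{3}$$

In the arbitrary model no error is allowed, so $R^*=\lim_n\frac1n\ln\max_x|\mathcal Y(x)|$. For $0\le d\le n$ and $a\ge0$, put
$$V(n,d,a)=\max_{x\in\mathcal A^n}\big|\{y\in\mathcal A^{n-d+a}:L(x,y)\ge n-d\}\big|.$$
Concatenation gives $V(n+n',d+d',a+a')\ge V(n,d,a)V(n',d',a')$. By Fekete's lemma the limit defining $R^*$ exists, and
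$$R^*=\sup\Big\{\tfrac1n\ln V(n,d,a):\ n\ge1,\ d\le\delta n,\ a\le\epsilon n\Big\}.\tag{4}$$

Call a triple $(u,v,\phi)$ *admissible* if $0<u,v\le1$ and $V(n,d,a)u^dv^a\le e^{n\phi}$ for all $n\ge1$ and all $d,a$. Its *value* is $\phi-\delta\ln u-\epsilon\ln v$. Since $V(n,0,0)=1$, admissibility implies $\phi\ge0$.

**Fact 1.** $R^*$ is the minimum value of an admissible triple.

**Fact 2.** Let $(u,v,\phi)$ be admissible, and put $U=3p+\delta\ln\frac1p+\epsilon\ln\frac qp$.

- (a) Let $p\le1/2$. Then $R^*<U$ and $F<U$. If the value of the triple is at most $U$, then $\max(u,qv)\le30p$.
- (b) Both $R^*$ and $F$ are at most $\ln8+\epsilon\ln q$. If $q\ge33$ and the value of the triple is $R^*$, then $qv\le31/32$.

Both facts are proved in Appendix A.

## III. Lower Bound

### A. RPES-LtRRID Process

#### 1) Proof Roadmap

By (3), we must estimate the uncertainty in the edit pattern given both files. We express it through a weighted count of alternative patterns. Alternatives confined to a run are counted directly, and all others contribute $O(p^2)$. The argument gives the matching upper bound as well.

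#### 2) Proof Details

Attach to each step the letter that it inserts, deletes or keeps. These letters are i.i.d. uniform and independent of the operations. We continue the sequence of steps indefinitely.

The edit pattern traces a lattice path $\Gamma$ from $(0,0)$ to $(n,|Y|)$. Deletions are horizontal steps, insertions are vertical, and kept letters are diagonal. A path is *valid* if each of its diagonal steps pairs equal letters of $X$ and $Y$. Assume $p\le1/4$ and put
$$\zeta=\frac{\epsilon\delta}{q(1-\epsilon-\delta)}\le p^2 .$$
Given $(X,Y)$, a valid path with $k$ diagonal steps has probability proportional to $\zeta^{-k}$. Hence
$$H(E|X,Y)=\mathbb E\ln Z,\qquad Z=\sum_{\Gamma'\text{ valid}}\zeta^{k(\Gamma)-k(\Gamma')}.$$

A *run* is a maximal block of steps carrying the same letter. For a run $\rho$, let $Z_\rho$ be the analogous sum over paths joining its endpoints. All such paths are valid.

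A *detour* is a valid path, other than a step of $\Gamma$, that meets $\Gamma$ exactly at its two endpoints. If it has $k'$ diagonal steps and the part of $\Gamma$ that it bypasses has $k$, its weight is $r=\zeta^{k-k'}$. It is *mixed* if the bypassed steps do not lie in one run.

**Lemma 1.** $\ \prod_\rho Z_\rho\le Z\le\prod_\rho Z_\rho\prod_{\text{mixed detours}}(1+r)$.

*Proof:* Choosing one path for each run produces distinct valid paths, which gives the first inequality. For the second, cut a valid path at the points it shares with $\Gamma$. It is determined by its mixed detours together with, for each run, the path formed by its other detours and the remaining steps of $\Gamma$. Its weight is the product of their weights. ∎

**Lemma 2.** The expected contribution of the runs to $\sum_\rho\ln Z_\rho$, per step, is
$$(\epsilon+\delta)C_q+\frac{2\epsilon\delta}{q-1}\ln\frac1{\epsilon\delta}+O(p^2).$$

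*Proof:* Consider a run of $l$ steps with $a$ insertions and $d$ deletions. If $a+d\le1$, the number of paths with $j$ fewer diagonal steps is
$$\frac{(l+j)!}{(a+j)!\,(d+j)!\,(l-a-d-j)!}\le l^{a+d}\frac{(2l^2)^j}{j!},$$
with equality at $j=0$. So $0\le\ln Z_\rho-(a+d)\ln l\le2l^2\zeta$.

The case $a+d\ge2$ has probability $O(l^2p^2)$. There are at most $3^{2l}$ paths, and the largest weight is $\zeta^{-\min(a,d)}$. So in this case $\ln Z_\rho=\min(a,d)\ln(1/\zeta)+O(l)$.

We have $\Pr(a+d=1)=l(\epsilon+\delta)+O(l^2p^2)$. Also $\Pr(a=d=1)\le\mathbb E\min(a,d)\le\mathbb E[ad]=l(l-1)\epsilon\delta$. Therefore
$$\mathbb E\ln Z_\rho=(\epsilon+\delta)\,l\ln l+l(l-1)\epsilon\delta\,(1+O(lp))\ln\frac1\zeta+O(l^3p^2).$$

Runs of length $l$ have frequency $f_l=(1-1/q)^2q^{1-l}$ per step. We have $\sum f_l\,l(l-1)=2/(q-1)$ and $\sum f_l\,l^2(l-1)=O(1/q)$. Since $\ln(1/\zeta)=\ln(1/(\epsilon\delta))+O(\ln q)$, summing over $l$ proves the lemma. ∎

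**Lemma 3.** For $p$ below an absolute constant, the expected sum of $\ln(1+r)$ over the mixed detours starting at a given step is $O(p^2)$.

*Proof:* Let the bypassed part have $k$ diagonal steps and $a$ edits, and let the detour have $k'$ and $a'$. Then $2k+a=2k'+a'$.

Each diagonal step of the detour equates the letters of two different steps of $\Gamma$. The later of these two steps advances strictly along the detour. So, given both shapes, the detour is valid with probability $q^{-k'}$.

The number of pairs of shapes is at most
$$2^{a+a'}\binom{k+a}a\binom{k'+a'}{a'}\le10^{a+a'}(5/4)^{k+k'}.$$
Multiply by $q^{-k'}$ and sum over $k'$, using $k\le k'+a'/2$ and $25/16<2$. The result is at most $C^{\max(a,a')}$ for an absolute $C$. Restricted to $k'\ge1$, it is at most $C^{\max(a,a')}/q$.

If $(a,a')=(1,1)$, the two edits sit at opposite ends, because the paths share no interior point. If $(a,a')=(2,0)$, the two edits of $\Gamma$ sit at the two ends. In both cases validity forces consecutive bypassed letters to be equal, so the detour is not mixed. Two cases remain.

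- If $a'\ge a$, then $a'\ge2$. The bypassed operations have probability at most $p^a$, and $\ln(1+r)\le r\le p^{a'-a}$. The total is at most $\sum_{a'\ge2}(a'+1)(Cp)^{a'}=O(p^2)$.
- If $a'<a$, then $a\ge3$ and $k'\ge1$, and the bypassed part contains both kinds of edit. The total is at most $q^{-1}\sum_{a\ge3}a^2C^a\epsilon\delta\,p^{a-2}(1+\ln(1/\zeta))=O(p^2)$. ∎

**Theorem 4.** For every $q\ge2$ and every $p$ below an absolute constant,
$$\bar R^*=\frac{H_3(\epsilon,\delta)+\epsilon\ln q}{1-\epsilon}-(\epsilon+\delta)C_q-\frac{2\epsilon\delta}{q-1}\ln\frac1{\epsilon\delta}+O(p^2).$$

*Proof:* Take logarithms in Lemma 1, and charge each run and detour to its first step. Whether the process reaches step $t$ depends only on earlier operations, so it is independent of the charge to step $t$. The expected number of steps is $n/(1-\epsilon)+O(1)$. The run cut by the end of the file has bounded expected length and contributes $o(n)$. Apply Lemmas 2 and 3 and substitute in (3). The factor $1/(1-\epsilon)$ changes the expression in Lemma 2 by $O(p^2)$. ∎

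### B. APES-AID Process

#### 1) Proof Roadmap

We count all new files, with weights, by appending one letter at a time. A random penalty on the columns makes the growth of this count exactly computable, apart from a loss when two useful columns hold the same letter (Lemma 5). We bound the loss by a sum over pairs of competing matchings (Lemma 6). A small loss forces the count to grow (Lemma 7). Finally, we choose random old files for which the loss is small.

#### 2) Proof Details

Fix $0<u\le1$, $0<v<1/q$ and $B>0$, and put $z=1/(uv)$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d. bits with $\Pr(\sigma_i=0)=B/(1+B)$, and let $S_i=\sigma_1+\dots+\sigma_i$. For an infinite file $x$ and a finite word $y$, define
$$G_y(i)=L(x^i,y)-S_i,\qquad M_y=\max_{i\ge0}G_y(i).$$
Almost surely $G_y(i)\to-\infty$, so there is a last maximizer.

Column $i\ge1$ is a *pivot* if $G_y(i-1)=M_y$ and $\sigma_i=0$. Let $\Delta_y\ge0$ be the number of pivots minus the number of distinct letters they hold.

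**Lemma 5.** For every $x$ and $y$,
$$\mathbb E\sum_{c\in\mathcal A}z^{M_{yc}}=\big(q+(z-1)B\big)\,\mathbb Ez^{M_y}-(z-1)\,\mathbb E\big[z^{M_y}\Delta_y\big].$$

*Proof:* Matching the appended letter $c$ to column $i$ gives the score $G_y(i-1)+1-\sigma_i$. So $M_{yc}=M_y+1$ if some pivot holds $c$, and $M_{yc}=M_y$ otherwise. It remains to show that $\mathbb E[z^{M_y}\cdot\#\text{pivots}]=B\,\mathbb Ez^{M_y}$.

If $i$ is a pivot, change $\sigma_i$ to $1$. This lowers $G_y$ by one from column $i$ onward. So $M_y$ is unchanged, and $i-1$ becomes the last maximizer.

Conversely, if $i-1$ is the last maximizer, then $\sigma_i=1$. Changing it to $0$ preserves $M_y$ and makes $i$ a pivot. This bijection gives
$$\mathbb E[z^{M_y};\ i\text{ is a pivot}]=B\,\mathbb E[z^{M_y};\ i-1\text{ is the last maximizer}].$$
Sum over $i$. ∎

Now let $x$ be random and independent of $\sigma$, with
$$\Pr(x_j=x_{j-r}\mid x^{j-1})\le\pi(r)\qquad(1\le r<j),\tag{5}$$
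and set $\pi(0)=0$. Summing over all finite words $y$, define
$$\Psi=\sum_yv^{|y|}\,\mathbb Ez^{M_y},\qquad W=\sum_yv^{|y|}\sum_{i\ge0}\mathbb Ez^{G_y(i)}\ \ge\Psi.$$
We also need
$$\mu=\mathbb Ez^{-\sigma_1}=\frac{B+uv}{1+B},\qquad\omega=\frac{\mathbb Ez^{-\sigma_1/2}}{\sqrt\mu}\le\sqrt{\frac B{1+B}}+\sqrt{\frac{uv}B}.\tag{6}$$

We describe two competing matchings with the following symbols.

| Symbol | Meaning | Weight |
|---|---|---|
| $\mathsf n$ | row used by neither matching | $qv$ |
| $\mathsf d,\ \mathsf d'$ | column skipped by the first, or by the second | $\sqrt\mu$ |
| $\mathsf m,\ \mathsf m'$ | row used only by the first, or only by the second | $\sqrt v$ |
| $\star$ | row used by both | $\pi(\text{current offset})$ |

The *offset* is the absolute difference between the number of symbols $\mathsf d,\mathsf m$ and the number of symbols $\mathsf d',\mathsf m'$ read so far. A *record* is a sequence of possibly empty blocks $\mathsf n^a\mathsf d^b\mathsf d'^{\,c}$, separated by single symbols from $\{\mathsf m,\mathsf m',\star\}$. Its weight is the product of its symbol weights, times $\omega^r$, where $r$ is its final offset.

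For an integer $D\ge0$, let $\beta$ be the total weight of the records with final offset greater than $D$. Let $\gamma$ be the total weight of the records ending in $\star$.

**Lemma 6.** If $\mu\le u$, then
$$W\le(2D+1)\Psi+\beta W,\qquad (z-1)\sum_yv^{|y|+1}\,\mathbb E\big[z^{M_y}\Delta_y\big]\le\gamma W.$$

*Proof:* We use a Bhattacharyya-type bound. Take a triple $(y,i,i')$ and matchings $\mathcal M$ of $(x^i,y)$ and $\mathcal M'$ of $(x^{i'},y)$, chosen without reference to $\sigma$. Consider
$$T=v^{|y|}\,z^{(|\mathcal M|-S_i+|\mathcal M'|-S_{i'})/2}.$$
Let $(i_0,j_0)$ be the last common pair of the matchings, or $(0,0)$ if there is none.

Encode what follows this pair as a record. Before each used row, list the unused rows since the previous one, then the columns skipped to reach its matches. At the end, list the remaining rows and the remaining columns up to $i$ and $i'$. Given $x$, the triple is determined by $i_0$, $y^{j_0}$, the record, and the letters in the $\mathsf n$ rows.

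Each matching has at most $L(x^{i_0},y^{j_0})$ pairs up to $(i_0,j_0)$. Also $\mathbb Ez^{-(S_i+S_{i'})/2}=\mu^{(i+i')/2}\omega^{|i-i'|}$. So the expectation of $T$ over $\sigma$ is at most
$$v^{j_0}z^{L(x^{i_0},y^{j_0})}\mu^{i_0}\tag{7}$$
times $\omega^{|i-i'|}$, times one factor for each symbol:

- $v$ for $\mathsf n$, which becomes $qv$ after summing over its letter;
- $\sqrt\mu$ for $\mathsf d$ and $\mathsf d'$;
- $v\sqrt{z\mu}\le\sqrt v$ for $\mathsf m$ and $\mathsf m'$;
- $vz\mu\le1$ for $\star$.

Each $\star$ requires equal letters in two distinct columns beyond $i_0$, whose distance is the current offset. The later column increases strictly from one $\star$ to the next. By (5), given $x^{i_0}$, all these requirements hold with probability at most the product of the corresponding values of $\pi$.

The expectation of (7), summed over $i_0$ and $y^{j_0}$, is $W$. Hence the expected sum of $T$ over triples whose records lie in a given set is at most $W$ times the weight of that set.

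For the first inequality, let $i'$ be the last maximizer of $G_y$. The terms of $W$ with $|i-i'|\le D$ contribute at most $(2D+1)\Psi$. For the others, use $z^{G_y(i)}\le z^{(G_y(i)+G_y(i'))/2}$, sum over all $i'$ with $|i-i'|>D$, and take maximum matchings.

For the second, $\Delta_y$ is at most the number of pairs of pivots $i<i'$ holding the same letter $c$. Take maximum matchings of $(x^{i-1},y)$ and $(x^{i'-1},y)$. Extend them by matching the last row of $yc$ to $i$ and to $i'$, respectively. The record of $(yc,i,i')$ ends in $\star$, and $T=v^{|y|+1}z^{M_y+1}$ whenever both columns are pivots. ∎

For $\eta\ge0$, put
$$B_\eta=\frac{u(1+\eta-qv)}{1-uv},\qquad\text{so that}\qquad v\big(q+(z-1)B_\eta\big)=1+\eta.\tag{8}$$
Substitution in (6) shows that $u/\mu=\lambda(u,v)$ when $B=B_0$.

**Lemma 7.** Let $(u,v,\phi)$ be admissible with $qv<1$. Let $\eta>0$ and $B=B_\eta$, and suppose that $\phi<\ln\lambda(u,v)-\eta/(1-qv)$. Then $\mu<u$. Moreover, for every random file and every $D$ with $\beta\le1/2$, we have $\eta<(4D+2)\gamma$.

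*Proof:* Replacing $B_0$ by $B_\eta$ multiplies $\mu$ by at most $B_\eta/B_0=1+\eta/(1-qv)$. Hence $u/\mu>e^\phi\ge1$.

Group the words $y$ by $d=i-L(x^i,y)$ and $a=|y|-L(x^i,y)$. This gives
$$W\le\sum_{i\ge0}(\mu/u)^i\sum_{d,a}V(i,d,a)u^dv^a.$$
For $i\ge1$, each inner term is at most $\min\{e^{i\phi},q^i(qv)^a\}$. So the inner sum is at most $e^{i\phi}$ times a polynomial in $i$, and $W<\infty$.

The empty word contributes $1$ to $\Psi$. Lemmas 5 and 6 and (8) therefore give
$$\Psi\ge1+(1+\eta)\Psi-\gamma W,\qquad W\le(4D+2)\Psi.$$
Thus $\eta\Psi<\gamma W\le(4D+2)\gamma\Psi$. ∎

**Theorem 8.** Let $q\ge2$ and $0<\epsilon,\delta\le1$.

- (a) If $p\le1/12000$, then $R^*\ge F-25(750p)^{q-1/2}$.
- (b) There is an absolute constant $C$ such that $R^*\ge F-Ce^{-q/20}$.

*Proof:* By Fact 1, take an admissible triple of value $R^*$. In each part we choose $\eta\le1$, assume the hypothesis on $\phi$ in Lemma 7, and reach a contradiction. By (1), this proves $R^*\ge F-\eta/(1-qv)$.

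(a) Put $h=5\sqrt{\max(u,qv)}$. By Fact 2, $h^2\le750p\le1/16$. Take $\eta=24h^{2q-1}$ and $D=0$. The five symbols other than $\star$ have total weight at most $h$. Since $u(1-qv)\le B\le9u/4$, (6) gives $\omega\le h$.

To generate $x$, keep the $q$ letters in a queue. Output the first letter with probability $1-2h$ and the second with probability $2h$, then move the output letter to the back. A letter advances at most one place per step, so (5) holds with
$$\pi(r)=0\ \ (r<q-1),\qquad\pi(q-1)=2h,\qquad\pi(r)=1-2h\ \ (r\ge q).$$

Each symbol changes the offset by at most one. We obtain three estimates.

- The initial strings ending at the first $\star$ have total weight at most $h^{q-1}\cdot2h+\sum_{k\ge q}h^k\le4h^q$.
- From any offset, the six symbols have total weight at most $1-h$. So all continuations have total weight at most $1/h$.
- A final $\star$, together with the terminal factor, has weight $\pi(r)\omega^r\le2h^q$.

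Separating the records with exactly one $\star$ from those with more gives
$$\gamma\le2h^q\sum_{k\ge q-1}h^k+4h^q\cdot\frac1h\cdot2h^q\le12h^{2q-1}.$$
Separating the records with no $\star$ from the rest gives
$$\beta\le h\Big(\frac h{1-h}+4h^{q-1}\Big)\le\frac13 .$$
Thus $\eta\ge2\gamma$, contradicting Lemma 7. Finally, $\eta/(1-qv)\le25(750p)^{q-1/2}$.

(b) By Fact 2, $F\le\ln(8q)$, so we may assume that $q$ exceeds a large absolute constant. Then $qv\le31/32$. Put $D=\lfloor q/2\rfloor$ and $\eta=6400(4D+2)\,0.9^{q/2}\le1$. We have $u/32\le B\le3$, so (6) gives $\sqrt\mu\le0.9$ and $\omega\le\sqrt{3/4}+\sqrt{32/q}\le0.9$.

Choose each letter of $x$ uniformly among those absent from the previous $D$ positions. Then (5) holds with $\pi(r)=0$ for $r\le D$ and $\pi(r)=2/q$ otherwise.

The blocks $\mathsf n^a\mathsf d^b\mathsf d'^{\,c}$ have total weight at most $32\cdot10\cdot10=3200$. The three separators have total weight at most $2/\sqrt q+2/q\le1/6400$. So all records together weigh at most $6400$ before the terminal factor is applied.

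Every record contributing to $\beta$ or $\gamma$ has final offset greater than $D$. Hence $\beta,\gamma\le6400\cdot0.9^{q/2}\le1/2$, contradicting Lemma 7. Finally, $32\eta=O(e^{-q/20})$. ∎

## IV. Algorithm and Performance

### A. Algorithm

For the APES-AID process, we combine the dynamic program used in [1] with standard enumerative coding [16].

**Step 1.** Compute a shortest edit path from $x$ to $y$. It has $d\le\delta n$ deletions and $a\le\epsilon n$ insertions.

**Step 2.** Cut the path into pieces of $b=\lceil\frac12\log_qn\rceil$ steps, the last possibly shorter. Piece $j$ covers $n_j$ old letters and has $d_j$ deletions and $a_j$ insertions.

**Step 3.** Send $(n_j,d_j,a_j)$, followed by the rank of the new piece among the words obtainable from the old piece by $d_j$ deletions and $a_j$ insertions.

The decoder inverts the ranks in order. For fixed $q$, exhaustive ranking takes time $O(n^{3/2}\log n)$, so the whole scheme runs in time $O(n^2)$.

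### B. Performance

#### 1) The explicit bound

**Theorem 9.** For $q\ge2$ and $0<\epsilon,\delta\le1$, the algorithm achieves the rate $R^*$. The triple $(u,v,\ln\lambda(u,v))$ is admissible whenever $0<u\le1$ and $0<v<1/q$. In particular, $R^*\le F$.

*Proof:* By supermultiplicativity and (4), the message length is at most
$$\sum_j\ln V(n_j,d_j,a_j)+o(n)\le\ln V(n,d,a)+o(n)\le nR^*+o(n).$$

Next, extend any $x\in\mathcal A^n$ to an infinite file and take $B=B_0$. Drop the loss term in Lemma 5 and iterate. Since $M_y\ge L(x^n,y)-S_n$, we get
$$\mu^n\sum_{y\in\mathcal A^m}z^{L(x^n,y)}\le\sum_{y\in\mathcal A^m}\mathbb Ez^{M_y}\le v^{-m}.$$
Take $m=n-d+a$ and keep the words with $L\ge n-d$. This gives $V(n,d,a)u^dv^a\le(u/\mu)^n=\lambda^n$. Apply Fact 1. ∎

#### 2) The exponent $q-1/2$ is exact

We now show that every file suffers a loss. A stretch of about $p^{-1/2}$ letters either repeats a letter within distance $q-1$ or has period $q$. Either property costs a fraction of order at least $p^{q-1}$ of the weighted count.

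Fix $q$ and $K\ge1$, assume $\min(\epsilon,\delta)\ge p/K$, and let $p\to0$. In this subsection, constants may depend on $q$ and $K$, and $c>0$ may change from line to line.

Let $(u,v)$ attain (1). By Appendix B, $u$ and $v$ are $\Theta(p)$. Put $B=B_0$, $A=zB$ and $\kappa=(A+z)/(A+1)$. Then
$$A-B+q=1/v,\qquad u\kappa=\lambda,\qquad A,\kappa=\Theta(1/p),\qquad z=\Theta(p^{-2}).$$

Generate the new file in continuous time, each letter arriving as an independent Poisson process of rate $1$. An arrival is a *point*, marked with the *class* of columns holding its letter. A *chain* is a sequence of points at increasing times, with a strictly increasing choice of columns from their marks.

Let $g(t)$ be the length of the longest chain up to time $t$. Let $N$ be an independent Poisson process of rate $A$, and put
$$M=\max_{t\ge0}\,\big(g(t)-N(t)\big).$$
These definitions apply to any partition of the columns into classes.

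**Lemma 10.** Splitting a class into two classes $S'$ and $S''$, each with its own rate-$1$ process, increases $\mathbb Ez^M$ by
$$(z-1)\int_0^1\!\!\int_0^\infty\mathbb E_\alpha\big[z^M;\ \text{each of }(t,S')\text{ and }(t,S'')\text{, if added, raises }M\big]\,dt\,d\alpha.\tag{9}$$
Under $\mathbb E_\alpha$, the mark $S'\cup S''$ has rate $1-\alpha$, and the marks $S'$ and $S''$ have rate $\alpha$ each.

*Proof:* We use the perturbation formula for Poisson processes [17, Ch. 19]. For bounded $f$ and finite intensity $(1-\alpha)\nu_0+\alpha\nu_1$, it states that
$$\frac d{d\alpha}\mathbb E_\alpha f(\Pi)=\int\mathbb E_\alpha\big[f(\Pi\cup\{\xi\})-f(\Pi)\big]\,(\nu_1-\nu_0)(d\xi).$$
It applies after conditioning on $N$, since only times with $N(t)<n$ matter. One added point raises $M$ by at most one. The point $(t,S'\cup S'')$ raises $M$ exactly when $(t,S')$ or $(t,S'')$ does. This gives (9). ∎

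**Lemma 11.** Appending a column that forms its own class multiplies $\mathbb Ez^M$ by $\kappa$. This also holds conditionally on the points of the other classes.

*Proof:* The new column raises $M$ exactly when one of its points falls in the set $\{t:g(t)-N(t)=M\}$. In that event, relabel the first such point as a point of $N$. This preserves $M$ and leaves no point of the new column in the maximizing set.

The inverse map relabels the point of $N$ at the right end of the maximizing set. Given the times of the superposed processes, the two labels have odds $1:A$. So, given $M$, an increase has probability $1/(1+A)$. ∎

Divide the columns into *windows* of length $\ell=\lceil p^{-1/2}\rceil$, and split all classes at the window boundaries. By Lemma 10, this does not decrease $\mathbb Ez^M$.

Fix a window, condition on the points of earlier windows, and write its letters as $x_1,\dots,x_\ell$. Let $\Theta_j$ be the conditional expectation of $z^M$ when only the earlier windows and the first $j$ columns of this one are present.

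**Lemma 12.** For small $p$, uniformly in the file and the conditioning, $\Theta_\ell\le(1-cp^{q-1})\,\kappa^\ell\,\Theta_0$.

*Proof:* Split column $j+1$ from its class. Lemmas 10 and 11 give $\Theta_{j+1}=\kappa\Theta_j-I_j$, where $I_j\ge0$ is the quantity (9), or zero if there is nothing to split. It suffices to show that
$$\sum_{j<\ell}I_j/\kappa^{j+1}\ge cp^{q-1}\Theta_0.\tag{10}$$

*Step 1: regular starting times.* Let $t_k$ be the first time at which the earlier windows contain a chain of length $k$, with $t_0=0$ and $t_k=\infty$ if there is none. Then $M$ is the maximum, over $k$ and $t\ge t_k$, of the score
$$k+\big(\text{length of the longest chain of window points in }(t_k,t]\big)-N(t).$$
Put $w_k=z^ke^{-(A-B)t_k}$. This equals $\mathbb Ez^{k-N(t_k)}$, so $\Theta_0\le\sum_kw_k$.

Call $k$ *regular* if $w_{k'}\le z^{|k'-k|/2}w_k$ for all $k'$. For any $k$, an index $k'$ maximizing $w_{k'}z^{-|k'-k|/2}$ is regular, by the triangle inequality. It also satisfies $w_k\le z^{-|k'-k|/2}w_{k'}$. Hence $\Theta_0\le2\sum_{k\text{ regular}}w_k$ for small $p$.

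For regular $k$ and $d\ge1$, with $d\le k$ in the second inequality,
$$t_{k+d}-t_k\ge\frac{d\ln z}{2(A-B)},\qquad t_k-t_{k-d}\le\frac{3d\ln z}{2(A-B)}.\tag{11}$$

*Step 2: witnesses.* Suppose $x_i=x_{j+1}$ with $i\le j$. A *witness* is a word $y=y'y''$ of length $m\le\ell$ such that $b=L(x^{j+1},y)$ satisfies
$$b\ge m-1,\qquad L(x^j,y')=b,\qquad L(x^{i-1},y')+L(x_{i+1}^j,y'')=b.$$
We claim that $J$ distinct witnesses with the same $m$ and $b$ give
$$I_j\ge cJ\,z^{b-m}\kappa^{m+1}\Theta_0.\tag{12}$$

Fix $\alpha$, a witness and a regular $k$. Superpose $N$ and the window points. Their total rate $\Lambda$ lies between $A$ and $A+q+1$. Let $\tau_1<\tau_2<\cdots$ be the points after $\tau_0=t_k$. Consider the following conditions.

1. For each $1\le d\le k$, the interval $(t_{k-d},t_k]$ has fewer than $d$ points.
2. For each $d\ge1$, $\tau_{4d}<t_{k+d}$.
3. The points $\tau_1,\dots,\tau_m$ spell $y$: each is marked with all columns $\le j$ holding the corresponding letter.
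4. In every initial segment of $\tau_{m+1},\tau_{m+2},\dots$, at most a quarter of the points are window points.

We show that these conditions imply $M=k+b-N(t_k)$. Starting at $t_k$ attains this score, and by condition 4 later points cannot improve it.

For other starting times, let $Q_s$ count the window points among $\tau_1,\dots,\tau_s$. Conditions 3 and 4 give
$$(Q_s-Q_r)-(s-Q_s)\le m-r/2\qquad(0\le r\le s).$$
A start at $t_{k-d}$ therefore scores at most $k-1+m-N(t_k)$, by condition 1 and the case $r=0$. A start at $t_{k+d}$ scores at most $k+d+m-2d-N(t_k)$, by condition 2. Neither exceeds the claimed value, since $b\ge m-1$.

Now let $t$ lie between $\tau_{|y'|}$ and $\tau_{|y'|+1}$. By the two equalities defining a witness, a point added at $t$ raises $M$ if its mark contains column $j+1$, and also if it contains column $i$. So the configuration and $t$ contribute to (9).

These contributions are disjoint for different pairs $(k,y)$. Indeed, $\tau_{m+1}$ is the first point of $N$ after $t$. It determines $y$ and $\tau_1$, and then $t_k<\tau_1<t_{k+1}$ determines $k$.

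The four conditions are independent, and we estimate them in turn.

- Weighting by $z^{k-N(t_k)}$ contributes the factor $w_k$ and changes the rate of $N$ before $t_k$ to $B$. By (11), the count in condition 1 then has mean $O(dp\ln z)$. So that condition fails with probability at most $\sum_{d\ge1}O(p\ln z)^d=o(1)$.
- By (11), the interval $(t_k,t_{k+d})$ has a Poisson number of points with mean at least $(d\ln z)/2$. A Chernoff bound, summed over $d$, shows that condition 2 fails with probability $o(1)$. By Cauchy–Schwarz, the interval available to $t$ has expected length $(1-o(1))/\Lambda$ on this condition.
- Condition 3 has probability $\Lambda^{-m}$.
- Condition 4 fails with probability at most $\sum_{s\ge1}2^sO(p)^{s/4}=o(1)$.

Thus $(k,y)$ contributes at least $(1-o(1))\,w_kz^{b+1}\Lambda^{-m-1}$. Since $z/\Lambda=\kappa(1+O(p))$ and $\ell p\to0$, summing over $k$ and $y$ proves (12).

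*Step 3: finding witnesses.* Suppose first that $x_i=x_{j+1}$ with $1\le j+1-i\le q-1$. Take $y'=x^{i-1}$ and $y''$ empty, so that $b=m=i-1$. Then (12) gives $I_j/\kappa^{j+1}\ge c\kappa^{1-q}\Theta_0$, which proves (10).

Otherwise, any $q$ consecutive letters are distinct, so the window has period $q$. For $2\le i\le\ell-q$, put $j=i+q-1$. For $1\le a<i$, let $y'$ be $x^{i-1}$ with its $a$-th letter doubled, and let $y''=x_{i+1}$.

The leftmost embedding of $y'$ ends at column $j$, and $x_{j+1}\ne x_{i+1}$. So $y$ is not a subsequence of $x^{j+1}$. Also $L(x^{i-1},y')=i-1$ and $L(x_{i+1}^j,y'')=1$. These are therefore $i-1$ distinct witnesses with $m=i+1$ and $b=i$. By (12),
$$I_j/\kappa^{j+1}\ge c(i-1)z^{-1}\kappa^{2-q}\Theta_0\ge c(i-1)p^q\Theta_0.$$
Summing over $i$ gives at least $c\ell^2p^q\Theta_0$, which proves (10). ∎

**Theorem 13.** For every $q\ge2$ and $K\ge1$ there are $c,p_0>0$ such that, whenever $p\le p_0$ and $\min(\epsilon,\delta)\ge p/K$,
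$$c\,p^{q-1/2}\le F-R^*\le25(750p)^{q-1/2}.$$

*Proof:* The right inequality is Theorem 8. For the left, apply Lemma 12 to the full windows, and Lemmas 10 and 11 to the remaining columns. For every $x\in\mathcal A^n$, the original unsplit process satisfies
$$\mathbb Ez^M\le\kappa^n(1-cp^{q-1})^{\lfloor n/\ell\rfloor}.$$

At time $t$, the arrivals spell a given word of length $m$ with probability $e^{-qt}t^m/m!$. Also $\mathbb Ez^{-N(t)}=e^{-(A-B)t}$. Taking $t=mv$ gives
$$\mathbb Ez^M\ge\frac{e^{-m}m^m}{m!}\,v^m\sum_{y\in\mathcal A^m}z^{L(x,y)}\ge\frac{v^m}{3\sqrt{m+1}}\sum_{y\in\mathcal A^m}z^{L(x,y)}.$$
As in Theorem 9, it follows that
$$V(n,d,a)u^dv^a\le3\sqrt{n+a+1}\;\lambda^n(1-cp^{q-1})^{\lfloor n/\ell\rfloor}.$$
Let $n\to\infty$ with $d\le\delta n$ and $a\le\epsilon n$. We obtain $R^*\le F-cp^{q-1}/\ell$. ∎

## Appendix A: Proofs of Facts 1 and 2

Counting edit patterns gives $V(n,d,a)\le\binom nd\binom{n+a}aq^a$. So $\big(u,v,\ln\frac{1+u}{1-qv}\big)$ is admissible when $qv<1$. Also $\lambda(u,v)\le\frac{1+u}{1-qv}$.

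*Fact 1.* By (4), every admissible triple has value at least $R^*$.

Use (4) to define $R^*$ for all $\epsilon,\delta\ge0$. It is finite and nondecreasing. Concatenating $n'$ copies of a length-$n$ instance with $n$ copies of a length-$n'$ instance shows that it is midpoint concave. Hence it is concave on the open quadrant.

Take a supporting plane at $(\epsilon,\delta)$, and write its nonnegative slopes as $-\ln v$ and $-\ln u$. By monotonicity, the plane dominates $R^*$ on the boundary as well. Evaluating it at $(a/n,d/n)$ shows that $(u,v,\,R^*+\delta\ln u+\epsilon\ln v)$ is admissible. ∎

*Fact 2.* The upper bounds on $R^*$ and $F$ follow from the first paragraph, with $(u,v)=(p,p/q)$ in (a) and $(u,v)=(1,1/(2q))$ in (b).

The classical counts recalled in [1, Sec. III-B] are $V(n,0,a)\ge\binom{n+a}a(q-1)^a$ and $V(n,d,0)\ge\binom{n-d}d$. Optimizing over $a$ and $d$ as $n\to\infty$ shows that every admissible triple has $(q-1)v<1$ and
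$$e^\phi\ge\frac1{1-(q-1)v},\qquad e^\phi\ge\frac{1+\sqrt{1+4u}}2.$$
In particular, $\phi\ge\frac13\max(u,qv)$.

In (a), put $t=\max(u,qv)/p$ and suppose $t\ge1$. The hypothesis gives $\phi\le3p+2p\ln t$. Hence $t/3\le3+2\ln t$, which forces $t<30$.

In (b), $qv\le2$ gives $\phi\le\ln8+\epsilon\ln(qv)\le\ln16$. So $(q-1)v\le15/16$, and $qv\le15/16+1/(q-1)\le31/32$. ∎

## Appendix B: Expansion of $F$

Let $p$ be small. By Theorem 9 and Fact 2(a), the infimum in (1) may be restricted to $\max(u,qv)\le30p$. The objective tends to infinity as $u\to0$ or $v\to0$. So the infimum is attained at a stationary point.

With $w=(q-1)v$, in this region,
$$\ln\lambda=\ln(1+u)-\ln(1-w)-\frac{q+1}{q-1}uw+O\big(uw(u+w)\big).$$
Differentiating the formula for $\lambda$ in (1) shows that the stationary point has $u=\delta(1+O(p))$ and $w=\epsilon(1+O(p))$.

Without the last two terms of the display, the minimum of the objective is
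$$H(\delta)+(1+\epsilon)H\Big(\frac\epsilon{1+\epsilon}\Big)+\epsilon\ln(q-1),$$
attained at $u=\delta/(1-\delta)$ and $w=\epsilon/(1+\epsilon)$. At both minimizers, the omitted terms equal $-\frac{q+1}{q-1}\epsilon\delta+O(p^3)$. Since $(1+\epsilon)H(\frac\epsilon{1+\epsilon})=H(\epsilon)+\epsilon^2+O(\epsilon^4)$, this proves (2).
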